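# The Second Reflexivity Threshold: Fast Equilibrium Learning up to Spectral Radius 3/2

Claude

*Autonomous unpublished manuscript*

## Abstract

In multi-agent performative prediction, the reflexivity matrix $\Gamma$ bounds the effect of each agent's deployment on each agent's best response. Retraining converges geometrically when $\rho(\Gamma)<1$. We ask how many deployments scalar agents need, under the best possible deterministic rule, to reach an $\varepsilon$-stable profile once $\rho(\Gamma)>1$. The answer involves a second threshold. For rank-one networks whose weight splits evenly among three groups, $O(\log(1/\varepsilon))$ deployments suffice for $\rho\le1$, the complexity is $\Theta(\log^2(1/\varepsilon))$ for $1<\rho<3/2$, and it is $\Omega(1/\varepsilon)$ for $\rho>3/2$. The value $3/2$ also separates polylogarithmic from polynomial complexity in large dense random networks. The $\log^2$ lower bound holds for every positive supercritical matrix. The upper bound holds whenever the cone $\{x:|x|\le\Gamma|x|\}$ does not contain the three sides of an equilateral triangle. Its proof uses a winding-number argument to cut the set of candidate equilibria into small pieces.

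## 1 Introduction

When several predictors shape the data they later learn from, they can discover their joint effect only by deploying models and watching the response. Each deployment is an experiment on a live system. It therefore matters whether one more digit of accuracy costs a few extra deployments or multiplies their number.

Mahrous and Di Pietro (2026) summarize the feedback among $k$ agents by a nonnegative reflexivity matrix $\Gamma$. If its spectral radius is below one, every digit costs a constant number of retraining rounds. Above one, they prove a lower bound for scalar agents with $\Gamma=\rho vv^\top$. That bound relies on observation noise, and they leave open which supercritical systems can still be learned.

We remove the noise and ask what the matrix itself costs. Does high accuracy become expensive as soon as $\rho$ passes one? For general maps with Lipschitz constant above one it does, already in two dimensions. A reflexivity matrix, however, says more than a Lipschitz constant.

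We show that this extra information creates an intermediate phase. Take their rank-one matrices with equal weights, and any number of agents divisible by three.

| Feedback | Deployments needed to reach residual $\varepsilon$ |
|---|---|
| $\rho\le1$ | $O(\log(1/\varepsilon))$ (known) |
| $1<\rho<3/2$ | $\Theta(\log^2(1/\varepsilon))$ |
| $\rho>3/2$ | $\Omega(1/\varepsilon)$ |

The two thresholds have a geometric meaning. At $\rho=1$, equilibria can fill a segment. At $\rho=3/2$, they can fill a piece of a plane. In between, no three equilibria form an equilateral triangle in the $\ell_1$ norm, and a robust form of this fact makes bisection possible.

**Contributions.** First, we define triangle-free reflexivity matrices and give spectral tests for this property. Second, we prove that every triangle-free matrix admits a learner using $O(\log^2(1/\varepsilon))$ deployments. The best earlier bound we know in the middle row of the table is polynomial in $1/\varepsilon$, with an exponent that grows with $k$. Third, we prove an $\Omega(\log^2(1/\varepsilon))$ lower bound for every positive supercritical matrix, and an $\Omega(1/\varepsilon)$ lower bound beyond $3/2$. This locates the second threshold both for balanced rank-one networks and for the random networks simulated by Mahrous and Di Pietro.

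## 2 Related Work

Our question comes from performative prediction, our complexity measure from fixed-point computation, and our main tool from the study of inscribed triangles.

**Performative prediction.** Perdomo et al. (2020) introduced performative stability. Narang et al. (2023) gave a scalar convergence condition for several agents, and Mahrous and Di Pietro (2026) gave the matrix condition that we start from. Anagnostides et al. (2026) showed that damping turns any Lipschitz fixed-point problem into a performative problem barely above the scalar threshold. Their reduction puts almost all feedback on the diagonal of $\Gamma$, so it does not apply to the networks studied here. Farina and Perdomo (2026) find stable mixtures with few deployments. We require a single stable profile.

**Fixed-point query complexity.** For Lipschitz self-maps of a $k$-dimensional cube, the deterministic complexity is $\Theta(\varepsilon^{-(k-1)})$ (Hirsch et al., 1989; Chen and Deng, 2008). For $\ell_\infty$-nonexpansive self-maps, $O(k\log(1/\varepsilon))$ queries suffice (Chen et al., 2025), which is nearly optimal at high accuracy (Diakonikolas et al., 2026). Diakonikolas (2025) treats expansion that shrinks with the residual. We allow a fixed amount of expansion at all scales. Our $\log^2$ lower bound adapts the idea of the herringbone construction of Etessami et al. (2020) for Tarski fixed points, in which a point is hidden on a hidden curve.

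**Inscribed triangles and degree.** Meyerson (1980) proved that continuous curves and triods inscribe equilateral triangles. Matschke (2014) surveys the symmetry arguments used for such problems. Lemma 6 below is a quantitative argument of this kind, with one vertex off the curve. Selecting a region by its topological degree is classical (Kearfott, 1979). Our local descent is a discrete form of Ekeland's (1974) principle, and the count that produces $3/2$ is the three-point case of Plotkin's (1960) bound.

## 3 Model

There are $k\ge2$ agents, each deploying a real number. Absolute values and inequalities between vectors are entrywise, $\|\cdot\|$ is the maximum norm, and $J$ is the all-ones matrix.

Under strong convexity and gradient sensitivity, Theorem 2 of Mahrous and Di Pietro (2026) shows that the joint best response satisfies

$$|B(w)-B(w')|\le\Gamma|w-w'|. \tag{1}$$

We also assume that best responses are bounded, so that an equilibrium exists for every $\Gamma$. Let $\mathcal B(\Gamma)$ be the set of maps $B:\mathbb R^k\to[0,1]^k$ satisfying (1). Each such map occurs in their model, with losses $\frac12(u_i-z_i)^2$ and data $z=B(w)$.

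A *learner* is a deterministic rule that knows $\Gamma$, deploys profiles adaptively, and observes $B(w)$ after deploying $w$. The *residual* of $w$ is $r(w)=\|B(w)-w\|$, and $w$ is *$\varepsilon$-stable* if $r(w)\le\varepsilon$.

Let $Q_\Gamma(\varepsilon)$ be the least $T$ such that some learner deploys an $\varepsilon$-stable profile within $T$ rounds, for every $B\in\mathcal B(\Gamma)$. Computation between rounds is free. Asymptotic bounds refer to $\varepsilon\to0$, with constants depending on $\Gamma$.

**Two conventions.** Replacing $[0,1]^k$ by another nondegenerate box, or conjugating $\Gamma$ by a positive diagonal matrix, changes $\varepsilon$ only by constant factors.

For lower bounds it suffices to construct self-maps of a box. Precomposing with clipping to the box extends such a map to $\mathbb R^k$ and preserves (1). Clipping a deployment then leaves its response unchanged and does not increase its residual.

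## 4 The Reduction: From $\Gamma$ to Forbidden Triangles

By (1), the difference of two equilibria lies in the closed cone

$$K=\{x\in\mathbb R^k:\ |x|\le\Gamma|x|\}.$$

This cone is $\{0\}$ exactly when $\rho(\Gamma)<1$. We use a weaker condition on it.

**Definition 1 (Triangle-free matrix).** The matrix $\Gamma$ is *triangle-free* if there is a seminorm $N$, positive on $K\setminus\{0\}$, such that no three vectors $x^1,x^2,x^3\in K$ with $N(x^l)=1$ sum to zero.

**Proposition 2 (Spectral tests).** Each of the following implies that $\Gamma$ is triangle-free.

- (a) $\Gamma\le S+uv^\top$, where $S\ge0$, $u\ge0$, $v>0$ and $\rho(S+\frac23uv^\top)<1$.
- (b) $\Gamma=\theta vv^\top+E$, where $\theta\ge0$, $v>0$, $\|v\|_2=1$, $\|E\|_2=\lambda$ and $\theta(1+2\lambda)<\frac32(1-\lambda)$.
- (c) Deleting some agent $i$ leaves a matrix with spectral radius below one.

*Proof.* If $M\ge0$ and $0\le m\le Mm$ with $m\neq0$, iterating the inequality shows that $\rho(M)\ge1$.

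For (a) and (b), take $N(x)=v^\top|x|$ and suppose a forbidden triple exists. Put $m=\max_l|x^l|$, entrywise. Among three real numbers with sum zero, the largest absolute value equals the sum of the other two. Thus $\sum_l|x^l|=2m$, and

$$v^\top m=\tfrac32.$$

In case (a), $|x^l|\le S|x^l|+u\le(S+\frac23uv^\top)m$. Taking the maximum over $l$ contradicts the spectral assumption.

In case (b), $\|x^l\|_2\le\theta+\lambda\|x^l\|_2$, so $\|x^l\|_2\le\theta/(1-\lambda)$. Also $m\le\theta v+\sum_l\big|E|x^l|\big|$. Hence $\frac32\le\theta+3\lambda\theta/(1-\lambda)$, contrary to the assumption.

For (c), take $N(x)=|x_i|$. By the first observation, a vector in $K$ with $x_i=0$ is zero. Three numbers in $\{\pm1\}$ cannot sum to zero. ∎

By compactness, $N\ge c\|\cdot\|$ on $K$ for some $c>0$. Replacing $N$ by $\max(N,c\|\cdot\|)$ changes nothing on $K$, so from now on $N$ is a norm. Call a triple of points *equilateral* if its three $N$-distances are equal. All other distances and diameters use $\|\cdot\|$.

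**Lemma 3 (Equilateral triples are small).** If $\Gamma$ is triangle-free, there is $A\ge1$ such that, for every $B\in\mathcal B(\Gamma)$ and every equilateral triple,

$$\operatorname{diam}\{x,y,z\}\le A\max\{r(x),r(y),r(z)\}.$$

*Proof.* Let $\nu(x)=\max_i(|x|-\Gamma|x|)_i$. This function is continuous, positively homogeneous, and positive outside $K$. The triples of $N$-unit vectors with sum zero form a compact set. On that set, $\max_l\nu(x^l)\ge\nu_0$ for some $\nu_0>0$.

Inequality (1) gives $\nu(x-y)\le r(x)+r(y)$. The common side length of an equilateral triple is therefore at most $2\max r/\nu_0$. Equivalence of norms completes the proof. ∎

## 5 Intermediate Regime: Bisection Without Contraction

**Theorem 4 (Fast learning).** If $\Gamma$ is triangle-free, then $Q_\Gamma(\varepsilon)=O(\log^2(1/\varepsilon))$.

The learner keeps a connected set of candidates that must contain an equilibrium, and repeatedly halves its diameter. It stops as soon as it deploys an $\varepsilon$-stable profile, so we may assume that all observed residuals exceed $\varepsilon$.

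**Candidates and their indices.** Let $L$ be one plus the largest row sum of $\Gamma$. Both $g(w)=w-B(w)$ and $r$ are $L$-Lipschitz. A deployed point $y$ *excludes* the open cube of radius $r(y)/(2L)$ around it. Let $F$ be the set of points of $\Omega=[-1,2]^k$ not yet excluded. For $x\in F$ and any deployed $y$,

$$r(y)\le2L\|x-y\|,\qquad r(x)\le3L\|x-y\|. \tag{2}$$

The learner begins by deploying a $1/(4L)$-net of $\partial\Omega$. Since $r\ge1$ there, (2) shows that $F$ then misses $\partial\Omega$. The set $F$ contains all equilibria and is a finite union of closed, possibly degenerate, boxes. It has finitely many components, each compact and path-connected.

The *index* of a component $X$ is the Brouwer degree of $g$ at zero on a small neighborhood of $X$. We need three facts.

1. A component with nonzero index contains an equilibrium.
2. The indices sum to one, because on $\partial\Omega$ the map $g$ is linearly homotopic to $w\mapsto w-\frac12\mathbf1$ without zeros. When $F$ shrinks, the index of an old component is the sum of the indices of the new components inside it.
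3. The observations determine the indices. Indeed, let $B'\in\mathcal B(\Gamma)$ agree with them, and put $g'(w)=w-B'(w)$. On the cube excluded by $y$, both $g$ and $g'$ lie within $\|g(y)\|/2$ of $g(y)$. The linear homotopy between them has no zero in $\Omega\setminus F$.

**Cutting a component.** The learner's basic operation is a *probe*.

**Lemma 5 (Probe).** Let $x_0\in\Omega$ be a deployed point. With $O(\log(1/\varepsilon))$ further deployments, the learner finds a point $c$ such that $\|c-x_0\|\le2Ar(x_0)$ and no triple $(c,x,y)$ with $x,y\in F$ is equilateral.

*Proof.* Start at $c=x_0$. Deploy an $r(c)/(8L)$-net of the closed cube of radius $Ar(c)$ around $c$. This takes $O(1)$ deployments. If some net point has residual below $r(c)/2$, move $c$ there and repeat. Since $r(x_0)\le2$, there are $O(\log(1/\varepsilon))$ moves. Their total length is at most $2Ar(x_0)\le4A$.

When the descent ends, every point of the last net has residual at least $r(c)/2$. By (2), the last cube misses $F$. Hence

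$$Ar(c)<\|x-c\|\le4A+3\qquad(x\in F).$$

Now, for each $s=2^jr(c)\le4A+3$ with $j\ge0$, deploy an $s/(4AL)$-net of the cube of radius $2s$ around $c$. This takes $O(\log(1/\varepsilon))$ deployments. Every remaining $x\in F$ has $s\le\|x-c\|\le2s$ for one of these values of $s$. By (2), $Ar(x)\le\frac34s<\|x-c\|$.

For $x,y\in F$ we thus have $A\max\{r(c),r(x),r(y)\}<\operatorname{diam}\{c,x,y\}$. By Lemma 3, the triple is not equilateral. ∎

The next lemma shows that a path of small residual cannot travel far while staying close to such points $c$.

**Lemma 6 (No long paths).** Let $\eta>0$, and let $\gamma:[0,1]\to\mathbb R^k$ be a path from $a$ to $b$. Suppose that for each point $z$ of $\gamma$ there is a point $c$ such that:

- (i) $\|z-c\|\le A\eta$, and $r\le\eta$ on the segment $[z,c]$;
- (ii) no triple $(c,x,y)$ with $x,y$ on $\gamma$ is equilateral.

Then $\|a-b\|\le4A\eta$.

*Proof.* Put $h=A\eta$ and suppose $\|a-b\|>4h$. With $\omega=e^{2\pi i/3}$, define

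$$\sigma(x,y,z)=N(y-z)+\omega N(z-x)+\omega^2N(x-y).$$

This number vanishes exactly on equilateral triples. By Lemma 3, it is nonzero on triples of diameter greater than $h$ whose residuals are at most $\eta$. Swapping two arguments conjugates $\sigma$ and multiplies it by a fixed cube root of unity. Also $\sigma(z,x,x)=-N(z-x)$.

For a nonvanishing continuous function $f$ of $t\in[0,1]$, write $\Delta[f]$ for the total change in its argument. Let

$$W=\Delta[\sigma(\gamma(t),a,b)].$$

The endpoint values $\sigma(a,a,b)$ and $\sigma(b,a,b)$ have arguments $\pi/3$ and $-\pi/3$. Therefore $W\ne0$.

For points $z$ with $r(z)\le\eta$, define

$$\alpha(z)=\Delta[\sigma(z,a,\gamma(t))]\quad\text{if }\|z-a\|>h,$$

$$\beta(z)=-\Delta[\sigma(z,\gamma(t),b)]\quad\text{if }\|z-b\|>h.$$

Both functions are continuous on their domains. Each is an argument of $-\sigma(z,a,b)$, because $\sigma(z,a,a)$ and $\sigma(z,b,b)$, respectively, are negative reals.

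We claim that $\alpha(z)=\beta(z)$ at each point $z$ of $\gamma$ farther than $2h$ from both $a$ and $b$. Take the corresponding $c$. By (i), the segment $[z,c]$ lies in both domains. On it, $\alpha-\beta$ is continuous with values in $2\pi\mathbb Z$, so it is constant.

By (ii), the function $-\sigma(c,\gamma(s),\gamma(t))$ has no zero on the triangle $0\le s\le t\le1$, and it is positive on the diagonal. It thus has a continuous argument that vanishes on the diagonal. At the corner $(0,1)$, this argument equals $\alpha(c)$ when computed along $s=0$, and $\beta(c)$ when computed along $t=1$. This proves the claim.

The open sets $\{t:\|\gamma(t)-a\|>2h\}$ and $\{t:\|\gamma(t)-b\|>2h\}$ cover $[0,1]$. Using $\alpha\circ\gamma$ on the first and $\beta\circ\gamma$ on the second gives a continuous argument of $-\sigma(\gamma(t),a,b)$. Therefore

$$W=\alpha(b)-\beta(a).$$

The triples $(b,a,\gamma(t))$ and $(a,\gamma(t),b)$ each differ from $(\gamma(t),a,b)$ by one swap. Hence $\alpha(b)=-W$ and $\beta(a)=W$. It follows that $3W=0$, a contradiction. ∎

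*Proof of Theorem 4.* The learner maintains a component $X$ of $F$ with nonzero index and diameter at most $R$. Initially $R=3$. If $R\le\varepsilon/L$, it deploys any point of $X$. That point is within $\varepsilon/L$ of an equilibrium, so it is $\varepsilon$-stable.

Otherwise put $\delta=R/(48A^2L^2)$. Deploy a $\delta$-net of $X$ with $O(1)$ points, and probe from each of them.

Let $z\in X$ be a point that remains in $F$. Choose a net point $x_0$ within $\delta$ of $z$, and let $c$ be the outcome of its probe. By (2), $r(x_0)\le2L\delta$, so $\|c-x_0\|\le4AL\delta$. The segment $[z,c]$ lies within $4AL\delta$ of $x_0$. On it,

$$r\le2L\delta+4AL^2\delta\le\eta:=6AL^2\delta.$$

Its length is at most $5AL\delta\le A\eta$. Lemma 6 now applies to every path in the remaining part of $X$. Each new component inside $X$ therefore has diameter at most $4A\eta=R/2$.

One of these components has nonzero index, and the learner continues with it. There are $O(\log(1/\varepsilon))$ stages, each using $O(\log(1/\varepsilon))$ deployments. ∎

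## 6 Lower Bounds and the Second Threshold

The second logarithm in Theorem 4 is needed as soon as the spectral radius exceeds one.

**Theorem 7 (Geometric rates end at one).** Let $\Gamma$ have positive entries. If $\rho(\Gamma)\le1$, then $Q_\Gamma(\varepsilon)=O(\log(1/\varepsilon))$. If $\rho(\Gamma)>1$, then $Q_\Gamma(\varepsilon)=\Omega(\log^2(1/\varepsilon))$.

*Proof sketch; full proof in Appendix A.* The first statement follows from known results. For the second, we hide a curve near the Perron direction and an equilibrium on that curve. Locating the curve at a new place takes logarithmically many deployments. Doing so reveals only the side on which the equilibrium lies, so it must be done logarithmically many times. ∎

We now turn to $\Gamma=\rho vv^\top$, where $v>0$ and $\|v\|_2=1$. The *mass* of a group $G$ of agents is $\sum_{i\in G}v_i^2$.

**Theorem 8 (Polynomial lower bound).** Suppose the agents can be partitioned into three nonempty groups whose masses satisfy $\rho(P_a+P_b)>1$ for all $a\ne b$. Then $Q_{\rho vv^\top}(\varepsilon)=\Omega(1/\varepsilon)$.

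*Proof.* We use the planar lower bound of Hirsch et al. (1989); see also Chen and Deng (2008). For some constant $L_0$, any deterministic algorithm that finds an $\varepsilon$-fixed point of every $L_0$-Lipschitz self-map of a square makes $\Omega(1/\varepsilon)$ evaluations.

*Reduction to three agents.* Conjugating by $\operatorname{diag}(v)$ gives $\Gamma_{ij}=\rho v_j^2$. Let $z_b(w)$ be the average of $w$ over group $b$, with weights $v_j^2/P_b$. Given a three-agent map $\Phi$ with reflexivity matrix $(\rho P_b)_{a,b}$, let every agent in group $a$ respond with $\Phi_a(z(w))$. This response satisfies (1). If $w$ is $\varepsilon$-stable, then $z(w)$ is $\varepsilon$-stable for $\Phi$. So assume $k=3$ and $\Gamma_{ab}=\rho P_b$.

*A plane of equilibria.* By hypothesis, there are $t_a\in(0,1)$ with $1-\rho P_a<t_a<\rho P_b$ for all $b\ne a$. The matrix $C=I-t\mathbf1^\top$ then satisfies $|C|<\Gamma$ in every entry. It fixes the plane $V=\{w:\mathbf1^\top w=0\}$.

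Use the inner product $\langle x,y\rangle=\sum_ax_ay_a/t_a$, with norm $\|\cdot\|_t$. Then $V=t^\perp$. Write $w=u+n$, with $u\in V$ and $n$ parallel to $t$. We have $Cw=w-\tau n$, where $\tau=\mathbf1^\top t$.

*Embedding the planar problem.* Choose $\delta>0$ so that $\|w\|_t\le2\delta$ implies $\|w\|\le\frac12$. Take a square $\Sigma\subset V$ inside the $\|\cdot\|_t$-ball of radius $\delta$ around the origin. Let $\pi$ be the nearest-point projection onto $\Sigma$. For an $L_0$-Lipschitz map $f:\Sigma\to\Sigma$, set

$$d(w)=-\tau n+\lambda\big(f(\pi u)-u\big),$$

and let $B(w)$ be $w+d(w)$ clipped to $[-1,1]^3$. Since $|C|<\Gamma$, inequality (1) holds for a small fixed $\lambda\in(0,\tau]$. One deployment uses one evaluation of $f$.

Let $w\in[-1,1]^3$ be $\varepsilon$-stable. Clipping gives $\langle w+d(w)-B(w),B(w)\rangle\ge0$, so $\langle d(w),w\rangle\ge-O(\varepsilon)$. On the other hand,

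$$\langle d(w),w\rangle\le-\lambda\|w\|_t\big(\|w\|_t-\delta\big).$$

For small $\varepsilon$, these bounds force $\|w\|_t\le2\delta$. Then $B(w)$ is interior to the cube, so no clipping occurs and $\|d(w)\|\le\varepsilon$. Since $f(\pi u)\in\Sigma$,

$$\|f(\pi u)-\pi u\|_t\le\|f(\pi u)-u\|_t=O(\varepsilon).$$

Thus $\pi u$ solves the planar problem to accuracy $O(\varepsilon)$. ∎

**Corollary 9 (Rank-one networks).** Let $k\ge3$ and $m_-=\max\{\frac13,\max_iv_i^2\}$. Let $m_+$ be the least possible mass of the heaviest group in a partition into three nonempty groups. Then

$$Q_{\rho vv^\top}(\varepsilon)=\begin{cases}\Theta(\log^2(1/\varepsilon))&\text{if }1<\rho<1/(1-m_-),\\[2pt] \Omega(1/\varepsilon)&\text{if }\rho>1/(1-m_+).\end{cases}$$

If the mass splits evenly into three groups, both boundaries equal $3/2$. For $k=3$ they coincide for every $v$. For equal weights and general $k$, they are $3/2$ and $3/2+O(1/k)$.

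*Proof.* Proposition 2(a), with $S=0$, covers $\rho<3/2$. Proposition 2(c) covers $\rho(1-\max_iv_i^2)<1$. Apply Theorems 4, 7 and 8. For $k=3$ we have $m_-=m_+=\max_iv_i^2$. For equal weights, $m_+=\lceil k/3\rceil/k$. ∎

The threshold does not depend on having rank one. The next family includes the random matrices simulated by Mahrous and Di Pietro.

**Corollary 10 (Random networks).** Fix $\rho>0$ and a distribution on $[0,1]$ with mean $\mu>0$. Let $X$ have zero diagonal and independent off-diagonal entries with this distribution, and put $\Gamma=\rho X/\rho(X)$. With probability tending to one as $k\to\infty$, we have $Q_\Gamma(\varepsilon)=O(\log^2(1/\varepsilon))$ if $\rho<3/2$, and $Q_\Gamma(\varepsilon)=\Omega(1/\varepsilon)$ if $\rho>3/2$.

The proof is in Appendix B.

## 7 Discussion

**Shared feedback is discounted by two thirds.** Proposition 2(a) counts feedback through one common channel at two thirds of its strength, whatever the rest of the network looks like. The factor remains sharp when agents also affect themselves.

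Take $\Gamma=sI+\theta vv^\top$, where $0\le s<1$ and the mass splits evenly into three groups. If $s+\frac23\theta<1<s+\theta$, the complexity is $\Theta(\log^2(1/\varepsilon))$. If $s+\frac23\theta>1$, it is $\Omega(1/\varepsilon)$. For the latter, use the maps $w\mapsto sw+(1-s)B(w)$, with $B$ from Theorem 8 at $\rho=\theta/(1-s)$.

**Every positive network has an intermediate phase.** Let $\Gamma_0>0$ have spectral radius one. Write $\Gamma_0=S+cJ$ with $S\ge0$ and $c>0$. Then $\rho(S+\frac23cJ)<1$, by strict monotonicity of the Perron root. Hence $\rho\Gamma_0$ has complexity $\Theta(\log^2(1/\varepsilon))$ for all $\rho$ in a nonempty interval above one.

**Limitations and extensions.** The learner coordinates the agents and sees exact best responses. Its constants are not uniform in $\Gamma$, and its nets have size exponential in $k$. The lower bounds are proved for deterministic learners.

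Scalar actions matter. By the damping reduction of Anagnostides et al. (2026), one two-dimensional agent with self-feedback above one already encodes the planar problem.

We do not settle the case $\rho=3/2$, the window in Corollary 9 when $m_-<m_+$, or the exact polynomial exponent above the second threshold.

## Appendix A: Full Proof of Theorem 7

If $\rho(\Gamma)\le1$, rescaling by the Perron vector makes $B$ nonexpansive in the maximum norm. The $O(k\log(1/\varepsilon))$-query algorithm of Chen et al. (2025) then applies. Assume from now on that $\rho(\Gamma)>1$.

*Step 1: A planar family.* Fix $\lambda\in(0,\frac14]$, to be chosen in Step 3, and a large integer $n$. Put

$$h=4^{-n},\qquad a_j=h(\lambda/4)^j.$$

Write $[u]_b$ for $u$ clipped to $[-b,b]$.

An instance consists of a point $x_*\in[-\frac12,\frac12]$ and functions $\varphi_1,\dots,\varphi_n$. Each $\varphi_j$ is a finite sum of tents $\pm a_j(1-2|x-\xi|/h)_+$, whose centers $\xi$ are at least $h$ apart. Thus $|\varphi_j|\le a_j$, and the Lipschitz constants of the $\varphi_j$ sum to at most $\lambda$. Let $\varphi_{<j}=\sum_{i<j}\varphi_i$ and $\varphi=\varphi_{<n+1}$.

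Set $\Psi_{n+1}=0$, and define

$$\Psi_j(x,y)=\big[\varphi_j(x)+\Psi_{j+1}(x,y)\big]_{\lambda(a_{j-1}-|y-\varphi_{<j}(x)|)_+},\qquad \Psi=\Psi_1,$$

$$D(x,y)=\lambda\,[x_*-x]_{(a_n/2-|y-\varphi(x)|)_+}-\lambda\big(x-[x]_{1/2}\big).$$

A clipped function is a median of three functions, so its Lipschitz constant is at most the largest of theirs. By induction, $\Psi$ is $\lambda$-Lipschitz in $y$ and $2\lambda$-Lipschitz in $x$. The same bounds hold for $D$. Moreover,

$$|\Psi|\le h,\qquad \big|D+\lambda(x-[x]_{1/2})\big|\le h. \tag{3}$$

At $y=\varphi(x)$, none of the clips defining $\Psi$ is active. This is because $|\sum_{i\ge j}\varphi_i|\le2a_j\le\lambda(a_{j-1}-2a_j)$. Hence $\Psi(x,\varphi(x))=\varphi(x)$, and

$$|y-\Psi(x,y)|\ge(1-\lambda)|y-\varphi(x)|.$$

The two summands of $D$ never have opposite signs. Consequently, if $|y-\varphi(x)|\ge a_n/4$ or $|x-x_*|\ge a_n$, then

$$\max\{|D|,\ |y-\Psi|\}\ge\lambda a_n/4. \tag{4}$$

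*Step 2: The adversary.* We answer $n^2$ queries to $(\Psi,D)$ consistently with one instance, in such a way that all of them satisfy (4). Start with every $\varphi_j=0$. Give the query $(x_t,y_t)$ the *level*

$$j_t=1+\max\{j_s:\ s<t,\ |x_s-x_t|<h\},$$

where an empty maximum is zero. Queries of equal level are at least $h$ apart in $x$.

If $j=j_t\le n$, add to $\varphi_j$ a tent centered at $x_t$. Choose its sign so that

$$|y_t-\varphi_{<j+1}(x_t)|\ge a_j.$$

Later queries within distance less than $h$ have higher levels, so the values $\varphi_1(x_t),\dots,\varphi_j(x_t)$ are final. Whatever tents are added later, we have $\Psi_{j+1}(x_t,y_t)=0$ and $|y_t-\varphi(x_t)|\ge a_j/2$. The answer to this query is therefore fixed, does not depend on $x_*$, and satisfies (4).

Call the query *deep* if $j_t>n$. Then all values $\varphi_j(x_t)$ are final, and so is $\Psi(x_t,y_t)$. Provided $|x_t-x_*|\ge a_n$, the value of $D$ depends only on the side of $x_t$ on which $x_*$ lies.

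Maintain an interval $I$, initially $[-\frac12,\frac12]$. Call a deep query *decisive* if $x_t\in I$. In that case, replace $I$ by an outer third of $I$ farthest from $x_t$. Answer each deep query according to the side on which the updated $I$ lies.

The $m$-th decisive query is at distance at least $3^{-m}/2$ from all later decisive queries. By the definition of levels, each deep query ends a chain of $n+1$ queries with consecutive levels, all within $nh$ of it in $x$. For large $n$ we have $2nh<3^{-n}/2$, so the chains of the first $n$ decisive queries would be disjoint. They would contain more than $n^2$ queries. Hence fewer than $n$ queries are decisive.

The final interval has length at least $3^{-n}$ and contains no deep query. Take $x_*$ to be its midpoint. Every deep query then has $|x_t-x_*|\ge3^{-n}/2\ge a_n$. All answers agree with this instance, and all queries satisfy (4).

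*Step 3: Embedding into $\Gamma$.* Let $C=\Gamma/\rho(\Gamma)$. Choose positive vectors $p,q$ with $Cq=q$, $p^\top C=p^\top$ and $p^\top q=1$. Since $C\ne I$, there are vectors $e,f$ with $f^\top(I-C)e=1$. On the box $\{|w|\le q\}$, define

$$x=p^\top w,\qquad y=f^\top(I-C)w,$$

$$B(w)=Cw+D(x,y)\,q+\Psi(x,y)\,(I-C)e.$$

Pick $\kappa>0$ with $C\ge\kappa qp^\top$. Every entry of $\Gamma-C$ is positive. We can therefore fix $\lambda\le\min\{\kappa,\frac14\}$, independently of $n$, so that $B$ satisfies (1).

On the box, $|x|\le1$ and $q-Cw=C(q-w)\ge\kappa(1-x)q$. Together with (3), this gives

$$q-B(w)\ge\Big(\kappa(1-x)+\lambda\big(x-[x]_{1/2}\big)-O(h)\Big)q\ge\big(\lambda/2-O(h)\big)q.$$

The symmetric bound holds for $q+B(w)$. For large $n$, the map $B$ thus sends the box into itself.

Each deployment is simulated by one query to $(\Psi,D)$. Finally,

$$p^\top(B(w)-w)=D,\qquad f^\top(B(w)-w)=\Psi-y+(f^\top q)D.$$

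By (4), each of the first $n^2$ deployments has residual at least $c(\lambda/16)^n$, where $c>0$ depends only on $\Gamma$. Taking $n$ to be a small constant multiple of $\log(1/\varepsilon)$ proves the theorem. ∎

## Appendix B: Proof of Corollary 10

Split the agents into groups $G_1,G_2,G_3$ whose sizes differ by at most one. Two facts hold with probability tending to one.

- Every row of $X$ has sum $(1+o(1))\mu k/3$ over each group, by Hoeffding's inequality.
- We have $\|X-\mu J\|_2=O(\sqrt k)$, by the operator-norm bound for matrices with independent, centered, bounded entries (Vershynin, 2018, Theorem 4.4.5).

The row sums give $\rho(X)=(1+o(1))\mu k$. Therefore, uniformly in $i$ and $b$,

$$m_{ib}:=\sum_{j\in G_b}\Gamma_{ij}=\frac\rho3+o(1),\qquad \|E\|_2=o(1),\quad\text{where }E=\Gamma-\frac\rho kJ.$$

If $\rho<3/2$, Proposition 2(b) and Theorem 4 apply.

If $\rho>3/2$, fix $\rho'\in(3/2,\rho)$. For large $k$, all $m_{ib}\ge\rho'/3$ and $\|E\|_2\le1/6$. Let $\Gamma'$ be the $3\times3$ matrix with all entries $\rho'/3$. Given $\Phi\in\mathcal B(\Gamma')$, define for $i\in G_a$

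$$B_i(w)=\Phi_a(z^i(w)),\qquad z^i_b(w)=\frac1{m_{ib}}\sum_{j\in G_b}\Gamma_{ij}w_j.$$

Then $B\in\mathcal B(\Gamma)$.

Let $\bar z\in\mathbb R^3$ list the group means of $w$. Let $\bar w$ and $\hat w$ be the profiles equal to $\bar z_a$ and $\Phi_a(\bar z)$, respectively, on $G_a$. Let $d^b$ equal $w-\bar w$ on $G_b$ and zero elsewhere. Since $Jd^b=0$, we have $z^i_b-\bar z_b=(Ed^b)_i/m_{ib}$. Hence

$$\|B(w)-\hat w\|_2\le\sum_b\|Ed^b\|_2\le\tfrac12\|w-\bar w\|_2\le\tfrac12\|w-\hat w\|_2.$$

The last step holds because $\bar w$ is the nearest profile to $w$ that is constant on each group.

If $w$ is $\varepsilon$-stable, it follows that $\|w-\hat w\|_2\le2\sqrt k\,\varepsilon$. Then $\bar z$ is $2\sqrt k\,\varepsilon$-stable for $\Phi$. Simulating one deployment and testing $\bar z$ takes $k+1$ evaluations of $\Phi$. By Theorem 8,

$$Q_\Gamma(\varepsilon)\ge\frac{Q_{\Gamma'}(2\sqrt k\,\varepsilon)}{k+1}=\Omega(1/\varepsilon).\qquad∎$$
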